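\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\mathbf{#1}}
\DeclareMathOperator{\jn}{jn}
\DeclareMathOperator{\slb}{sl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rev}{rev}

\title{Aggregating over Dominated Points without Commutativity:\\
Exact Exponents for Generic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{titlepage}
\maketitle
\begin{abstract}
Prefix aggregation (scan) works for every associative operation. Sroka and Tyszkiewicz showed that $O(1)$ sorts, scans, zips and flat maps on lists of length $O(n\log^{m-1}n)$ compute its multidimensional generalisation, aggregation over dominated points in $\RR^m$, provided that the operation is also commutative.

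We determine the cost of dropping commutativity for \emph{generic} algorithms, which work in every monoid and obtain new values only by multiplying earlier ones. For $n$ points, $n$ queries and constant $m\geq3$, the exponent of $n$ in the number of multiplications is $2-1/m$ if the input prescribes the order of the factors, and $2-1/(m-1)$ for the best linear order on $\RR^m$. Our main theorem concerns algorithms which may choose any order, common to all queries, after seeing the input. The exponent is then exactly
\[
1+\max_{c\in\{1,\ldots,m\}}\frac{(c-1)(m-c)}{c(m-1)},
\]
which is $5/4$, $4/3$ and $11/8$ in dimensions $3$, $4$ and $5$, and the order of a $k$-d tree attains it. These lower bounds are unconditional and hold even if inverses are available.

For generic algorithms and prescribed orders we also find the optimal list length for each constant number of multiplying scans, and the optimal constant-round load on $p\leq\sqrt n$ machines.

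Finally, for unrestricted algorithms and prescribed orders, we prove a dichotomy for finite monoids. Either $O(1)$ basic operations with polylogarithmic expansion suffice in every constant dimension, or triangle detection in sparse graphs has a randomised near-linear reduction to the problem in dimension~$4$.
\end{abstract}
\end{titlepage}

\section{Introduction}

In this paper we study aggregation over dominated points for operations which are associative but need not be commutative.

The input consists of a list $D$ of at most $n$ data points and a set $Q$ of at most $n$ queries, all in $\RR^m$. The dimension $m$ is constant throughout. A query $q$ matches the set $\hat q=\{d\in D\mid d<q\}$ of points which are strictly smaller than $q$ in every coordinate. Each data point has a weight $w(d)$ in a monoid $A$ with unit $e$, whose operation we write as multiplication. Given a linear order on $D$, the task is to compute
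\[
W_q=\prod_{d\in\hat q}w(d)
\]
for every $q\in Q$, with the factors taken in that order.

\subsection{Prefix aggregation and commutativity}

If $m=1$ and $D$ is ordered by its coordinate, this is prefix aggregation, a basic parallel primitive~\cite{blelloch}. Many of its uses, such as evaluating linear recurrences and running automata, involve noncommutative monoids.

In higher dimensions the standard algorithms assume commutativity. Multidimensional divide-and-conquer then needs $O(n\log^{m-1}n)$ operations~\cite{bentley80}. Sroka and Tyszkiewicz~\cite{ST} proved that $O(1)$ sorts, scans, zips and flat maps on lists of length $O(n\log^{m-1}n)$ suffice, and concluded that prefix aggregation expresses its own multidimensional generalisation. They require commutativity because several dimensions offer no natural order of the factors.

This leaves two questions. Does their conclusion survive when an order is supplied? If not, can a well-chosen order rescue it?

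\subsection{Three ways to choose the order}

We distinguish three variants, which give the algorithm increasing freedom.

In the \emph{prescribed} variant, the order is that of the input list. This is the case when one replays the events of a log which pass a filter on several attributes, or composes translucent rectangles in order of depth.

In the \emph{fixed} variant, a linear order on all of $\RR^m$ is selected in advance, and the data points are distinct. Examples are the lexicographic order and orders derived from space-filling curves.

In the \emph{free} variant, the algorithm orders $D$ as it likes after seeing the input. It only has to use the same order for all queries.

\subsection{Our contribution}

Call an algorithm \emph{generic} if it is correct for every monoid and obtains new elements of $A$ only by multiplying elements it already has. The algorithms of~\cite{bentley80,ST} treat commutative monoids in this way. Let
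\[
\eta_m=\max_{c\in\{1,\ldots,m\}}\frac{(c-1)(m-c)}{c(m-1)}.
\]
We prove the following.

\begin{theorem}\label{thm:work}
Let $m\geq3$. The worst-case number of multiplications needed by generic algorithms is
\begin{enumerate}
\item[(a)] $\Theta(n^{2-1/m})$ for the prescribed order;
\item[(b)] $\Omega(n^{2-1/(m-1)})$ for every fixed order, and $O(n^{2-1/(m-1)})$ for the lexicographic one;
\item[(c)] $O(n^{1+\eta_m})$, and $\Omega(n^{1+\eta_m-\eps})$ for every $\eps>0$, for the free order.
\end{enumerate}
The lower bounds also hold for algorithms which need only be correct for groups and may take inverses. In case (c), for every $\eps>0$, $O(1)$ sorts, scans, zips and flat maps on lists of length $O(n^{1+\eta_m+\eps})$ suffice.
\end{theorem}

The exponents are as follows. With commutativity all of them would be $1$.
\begin{center}
\begin{tabular}{l|ccccc|c}
$m$ & 3 & 4 & 5 & 6 & 7 & large\\\hline
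prescribed & $5/3$ & $7/4$ & $9/5$ & $11/6$ & $13/7$ & $2-1/m$\\
best fixed & $3/2$ & $5/3$ & $7/4$ & $9/5$ & $11/6$ & $2-1/(m-1)$\\
free & $5/4$ & $4/3$ & $11/8$ & $7/5$ & $13/9$ & $2-(2+o(1))/\sqrt m$
\end{tabular}
\end{center}

Part (c) is our main result. From dimension $3$ on, no choice of order lets a generic algorithm achieve polylogarithmic expansion. The lower bound has to hold for all orders of one point set simultaneously. We derive it from a structural lemma: a set of grid points with few distinct coordinate-wise maxima lies in a small set with a short description.

The next two theorems concern parallel resources. A scan is \emph{multiplying} if its operation multiplies weights, as opposed to copying them or processing coordinates.

\begin{theorem}\label{thm:scans}
Let $m,k\geq1$ be constants and $\gamma=1/(1+m^{-1}+\cdots+m^{-(k-1)})$. Consider generic programs consisting of $O(1)$ sorts, scans, zips and flat maps, at most $k$ of which are multiplying scans. For the prescribed order in dimension $m$, the optimal list length is $\Theta(n^{1+\gamma})$. In dimension $m+1$ the same lower bound holds for every fixed order, and the same upper bound for the lexicographic one.
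\end{theorem}

Thus each further scan gives a polynomial gain. Even in the plane, with any fixed order, $k$ multiplying scans need lists of length $\Omega(n^{1+1/k})$.

\begin{theorem}\label{thm:load}
Let $m\geq1$. For the prescribed order in dimension $m$, the optimal load of generic constant-round massively parallel (MPC) algorithms on $p\leq\sqrt n$ machines is $\Theta(n/p^{m/(2m-1)})$. In dimension $m+1$ the same lower bound holds for every fixed order, and the same upper bound for the lexicographic one.
\end{theorem}

With commutativity the load is $O(n/p)$ in every constant dimension~\cite{tao}.

An algorithm designed for one particular monoid can escape these bounds. For a word $u$ over the alphabet $A$, let $[u]$ be its product. Call a finite monoid \emph{tame} if, for every idempotent $f$, the language
\[
L_f=\{u\mid f[u]f=f\}
\]
is closed under shuffles, i.e., contains every interleaving of any two of its words. Finite commutative monoids are tame, and a finite group is tame iff it is abelian.

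\begin{theorem}\label{thm:finite}
Fix a finite monoid $A$ and consider the prescribed order.
\begin{enumerate}
\item[(a)] If $A$ is tame, then in every dimension $m$ the problem is solved by $O(1)$ sorts, scans, zips and flat maps on lists of length $O(n\log^{m+1}n)$.
\item[(b)] Otherwise, $O(\log^2n)$ instances of size $O(n)$ in dimension $4$, produced by a randomised near-linear reduction, suffice to decide with high probability which of $n$ given pairs of vertices of an $n$-edge graph have a common neighbour.
\end{enumerate}
\end{theorem}

In case (b), an algorithm of any kind with running time $n^{1+o(1)}$ would detect triangles in almost linear time and multiply Boolean matrices in almost quadratic time. Neither is known to be possible.

Let us relate these results to earlier work. Semigroup lower bounds for offline orthogonal range searching concern commutative weights and exceed $n$ by polylogarithmic factors~\cite{chazelle}. Kulikov et al.~\cite{kulikov} separate commutative from noncommutative semigroups for dense linear operators, by an inverse Ackermann factor. Polynomial lower bounds for related range problems~\cite{duraj,lau} are conditional. Kanth and Singh~\cite{kanth} show that an index which stores each point once needs $\Omega(n^{1-1/m})$ time for a single range query. Such a bound does not account for work shared between queries, and Theorem~\ref{thm:work}(c) shows that sharing changes the exponent. We know of no earlier polynomial separation for the free order.

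Our algorithm merges the queries which a block of data cannot tell apart. This idea is known. It is used for Klee's measure problem~\cite{OY}, and in competitive programming, where a closely related offline method for range updates is attributed to Cai and Li. We therefore regard Theorem~\ref{thm:work}(a) as a baseline. Lemma~\ref{lem:traces} is a variant of the factor-counting bound for grammars~\cite{charikar}, and Lemma~\ref{lem:dilworth} is a bounded-dimension analogue of a theorem of Fox~\cite{fox}. Theorem~\ref{thm:finite} is modelled on the classification of finite monoids by communication complexity due to Tesson and Th\'erien~\cite{TT}. The use of first occurrences, last occurrences and counts on the easy side, and of set disjointness on the hard side, comes from there.

\section{Primitives}

\subsection{Data model}

Data is stored in lists of tuples. A tuple holds $O(1)$ numbers and $O(1)$ weights. The \emph{basic operations} are those of~\cite{ST}: sort, zip, flat map, scan and segmented scan. The functions passed to them make $O(1)$ multiplications per tuple produced. The \emph{list length} of a program is the length of the longest list it creates. A program with $O(1)$ operations and list length $\ell$ makes $O(\ell)$ multiplications, so the lower bounds of Theorem~\ref{thm:work} apply to $\ell$, too.

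In the MPC model $p$ machines compute and exchange tuples in rounds. The \emph{load} is the largest number of tuples a machine holds initially or receives in one round.

To prove lower bounds we run a generic algorithm in the free monoid, or the free group, whose generators are the data points. Every value is then a word, and $W_q$ lists the points of $\hat q$ in order, without repetitions. A \emph{factor} of a word is a contiguous part of it. We charge nothing for processing coordinates or deciding what to multiply. Our hard inputs have sizes within a constant factor of any given $n$, which is enough for the stated bounds.

\subsection{Traces}

\begin{definition}[Trace]
A \emph{trace} on $X\subseteq D$ is a nonempty set of the form $X\cap\hat q$ with $q\in Q$. We write $\tr(X)$ for the number of distinct traces on $X$.\qed
\end{definition}

Note that $X\subseteq X'$ implies $\tr(X)\leq\tr(X')$.

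\begin{lemma}\label{lem:traces}
Let $I_1,\ldots,I_r$ be disjoint intervals of the order on $D$. Computing all the words $W_q$ takes at least $\sum_i\tr(I_i)-|D|$ multiplications, even in the free group with inversion allowed.
\end{lemma}
\begin{proof}
Add singletons so that the intervals partition $D$. A \emph{syllable} of a reduced word is a maximal factor whose letters, or their inverses, all belong to one interval. Identify each syllable with its inverse. The inputs have $|D|$ syllables, and inversion creates no new ones. When two reduced words are multiplied, some pairs of syllables cancel completely, and then at most one pair merges. So a multiplication creates at most one new syllable.

Each trace on $I_i$, written in order, is a syllable of some $W_q$. These are distinct nonempty positive words, so no two of them are identified.
\end{proof}

\section{Covering sets which have few joins}\label{sec:joins}

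In this section we develop the tool behind Theorem~\ref{thm:work}(c).

Let $[M]=\{1,\ldots,M\}$ and $X\subseteq[M]^m$. A \emph{join} of $X$ is the coordinate-wise maximum of a nonempty subset of $X$, and $\jn(X)$ is the number of distinct joins. For a set $G$ of coordinates, $\bar G$ is its complement and $\jn_G(X)$ is the number of joins of the projection of $X$ on $G$. A \emph{slab} in direction $j$ is a set $\{x\in[M]^m\mid x_j=a\}$, and $\slb(X)$ is the number of slabs, of all directions, which meet $X$. All these quantities are monotone in $X$.

A \emph{formula} is built from atoms ``$x_j=a$'' by binary conjunctions and disjunctions. Its \emph{size} is the number of occurrences of atoms. We are going to cover $X$ by a set with about $\jn(X)$ elements, defined by a formula of size about $\slb(X)$.

\begin{lemma}\label{lem:dilworth}
For all $m\geq2$ and $K\geq1$ there are $\rho>0$ and $N_0$ such that every set $Y\subseteq\RR^m$ of $N\geq N_0$ points contains one of the following.
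\begin{enumerate}
\item[(i)] Disjoint sets $Y_1,\ldots,Y_K$, each with at least $\max(2,N/(4K))$ and at most $N/K$ points, such that $y\leq y'$ coordinate-wise whenever $y\in Y_i$, $y'\in Y_{i'}$ and $i<i'$.
\item[(ii)] Sets $Y',Y''$, each with at least $\rho N$ points, such that for some nonempty proper set $G$ of coordinates and all $y'\in Y'$, $y''\in Y''$ we have $y'_j\geq y''_j$ for $j\in G$ and $y'_j\leq y''_j$ for $j\in\bar G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=\lceil N/(4K)\rceil$. For each coordinate, sort $Y$, breaking ties arbitrarily, and cut it into $4K$ consecutive parts of at most $h$ points. The indices of its parts assign each point to a cell in $[4K]^m$. Call a cell heavy if it has at least $N/(2(4K)^m)$ points. Heavy cells contain at least $N/2$ points in total.

Suppose two heavy cells are incomparable, and let $Y',Y''$ be their point sets. In each coordinate where the cells differ, one set lies weakly above the other, and both directions occur. Treat the remaining coordinates in turn. Compare the medians of the two sets, and keep the lower half of the set with the smaller median and the upper half of the other. This gives (ii) with $\rho=2^{-m-1}(4K)^{-m}$.

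Otherwise the heavy cells form a chain. List their points cell by cell along this chain. In each coordinate the index of the part is nondecreasing along the list and is constant on at most $h$ positions. Hence $y\leq y'$ whenever $y$ precedes $y'$ by at least $h$ positions. For large $N$ we have $(2K-1)h\leq N/2$. Cut the list into runs of $h$ points and take the first $K$ odd-numbered runs. This gives (i).
\end{proof}

\begin{lemma}\label{lem:cover}
For all $m\geq1$ and $\delta>0$ there is a constant $C$ with the following property. Every nonempty $X\subseteq[M]^m$ is contained in a set $T\subseteq[M]^m$ with $|T|\leq CM^\delta\jn(X)$, which is defined by a formula of size at most $CM^\delta\slb(X)$.
\end{lemma}
\begin{proof}
We use induction on $m$. For $m=1$ take $T=X$. Let $m\geq2$. We will partition $X$ into pieces, each of which has about as many joins as the product of two of its projections. Implicit constants depend only on $m$ and $\delta$.

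Put $\alpha=\delta/(4m2^m)$. For nonempty $Y\subseteq X$ define
\[
\cost(Y)=\frac{\jn(Y)}{\jn(X)}+\frac{\slb(Y)}{\slb(X)},\qquad
\Phi(Y)=\frac{\cost(Y)}{|Y|}\Bigl(|Y|\prod_G\jn_G(Y)\Bigr)^{\alpha},
\]
where $G$ ranges over nonempty proper sets of coordinates. The cost is monotone and at most $2$. The second factor of $\Phi$ lies between $1$ and $M^{\delta/4}$.

Let $Z\subseteq X$ be nonempty, and let $Y$ minimise $\Phi$ among the nonempty subsets of $Z$. Comparing $Y$ with $Z$ gives
\begin{equation}\label{eq:cheap}
\cost(Y)\leq2M^{\delta/4}|Y|/|Z|.
\end{equation}
We claim that, for some nonempty proper $G$,
\begin{equation}\label{eq:split}
\jn_G(Y)\,\jn_{\bar G}(Y)=O(\jn(Y)).
\end{equation}
Fix $K$ with $K^\alpha>4(m+1)$ and take $\rho,N_0$ from Lemma~\ref{lem:dilworth}. If $|Y|<N_0$, the left side of~\eqref{eq:split} is bounded by a constant. So assume that the lemma applies.

Suppose (i) holds. A join of $Y_i$ which is also a join of a later set is at least as large as every point of $Y_i$, so it is the largest join of $Y_i$. Hence $\sum_i(\jn(Y_i)-1)\leq\jn(Y)$. The same argument in each single coordinate gives $\sum_i(\slb(Y_i)-m)\leq\slb(Y)$. Each $Y_i$ has two distinct points, so $\jn(Y_i)\geq2$ and $\slb(Y_i)\geq m+1$. Therefore $\sum_i\cost(Y_i)\leq(m+1)\cost(Y)$. The cheapest $Y_i$ then satisfies
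\[
\Phi(Y_i)\leq4(m+1)K^{-\alpha}\Phi(Y)<\Phi(Y),
\]
contrary to the choice of $Y$.

So (ii) holds. Minimality gives
\[
\Phi(Y)\leq\Phi(Y')\leq\rho^{-1}\bigl(\jn_G(Y')/\jn_G(Y)\bigr)^\alpha\Phi(Y),
\]
that is, $\jn_G(Y')\geq\rho^{1/\alpha}\jn_G(Y)$. Likewise $\jn_{\bar G}(Y'')\geq\rho^{1/\alpha}\jn_{\bar G}(Y)$. The maximum of a join of $Y'$ and a join of $Y''$ agrees with the former on $G$ and with the latter on $\bar G$. Thus $\jn(Y)\geq\jn_G(Y')\jn_{\bar G}(Y'')$, which proves~\eqref{eq:split}.

Start with $Z=X$ and repeatedly remove such a set $Y$ from $Z$. By~\eqref{eq:cheap}, the resulting pieces have total cost at most
\[
2M^{\delta/4}(1+\ln|X|)=O(M^{\delta/2}).
\]
For each piece $Y$, apply the induction hypothesis with $\delta/4$ to its projections on $G$ and $\bar G$, and take the conjunction of the two formulas. It has size $O(M^{\delta/4}\slb(Y))$. By~\eqref{eq:split}, it defines a superset of $Y$ with $O(M^{\delta/2}\jn(Y))$ elements. The disjunction over all pieces defines the required $T$.
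\end{proof}

There are few short formulas, so a random set cannot be concentrated on any of them. This lets us control \emph{all} subsets of a random set at once.

\begin{lemma}\label{lem:random}
Fix $1\leq c<m$ and $\delta>0$, and let $\lambda=M^{c-m}$. For all large $M$ there is $D\subseteq[M]^m$ with $M^c/2\leq|D|\leq2M^c$ such that
\begin{equation}\label{eq:random}
|X|\leq M^\delta\bigl(\lambda\jn(X)+\slb(X)\bigr)\qquad\text{for every }X\subseteq D.
\end{equation}
\end{lemma}
\begin{proof}
Include each grid point in $D$ independently with probability $\lambda$. The bounds on $|D|$ hold with probability $1-o(1)$. For a fixed set $T$, the Chernoff bound gives $\Pr(|D\cap T|\geq y)\leq2^{-y}$ whenever $y\geq6\lambda|T|$. There are at most $(8mM)^s$ formulas of size $s$. Hence, with probability at least $1-\sum_{s\geq1}(8mM)^{-s}=1-o(1)$, for every $s$ and every $T$ defined by a formula of size $s$,
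\[
|D\cap T|\leq6\lambda|T|+2s\log_2(8mM).
\]
Apply this to the cover of $X$ given by Lemma~\ref{lem:cover} with $\delta/2$.
\end{proof}

\section{Algorithm}\label{sec:alg}

One algorithm gives all upper bounds in Theorems~\ref{thm:work} and~\ref{thm:scans}. We pad $D$ with points of weight $e$ when convenient, which changes $n$ by a constant factor.

Choose sizes $1=b_0,b_1,\ldots,b_k=n$, each dividing the next. The \emph{blocks} of level $i$ are the consecutive intervals of $b_i$ data points. A \emph{request} is a pair $(I,x)$ of a block and a point. Its answer is the ordered product of the weights of the points of $I$ dominated by $x$. The request is \emph{void} if, for some $j$, no point $d\in I$ has $d_j<x_j$. Its answer is then $e$.

To \emph{round} a request, replace each $x_j$ by the least $j$-th coordinate in $I$ which is at least $x_j$, or by $\infty$ if there is none. This preserves the answer. In a nonvoid rounded request for a block of size $b$, each coordinate has at most $b$ possible values.

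The first group of instructions sends requests down the levels. The function $split$ replaces $(I,x)$ by the requests $(I',x)$ for the child blocks $I'$ of $I$, in order, each tagged with its parent request. The macro $\op{distinct}$ drops tags, void requests and duplicates.

\begin{mdframed}
\begin{tabbing}
1~~~~\=$S=\op{round}(\op{map}(Q,\ q\mapsto(D,q)))$\\
2\>$R_k=\op{distinct}(S)$\\
\>for $i=k,\ldots,1$:\\
3\>\quad$S_i=\op{round}(\op{flatmap}(R_i,split))$\\
4\>\quad$R_{i-1}=\op{distinct}(S_i)$
\end{tabbing}
\end{mdframed}

To round one coordinate, sort the requests together with the data by block and by that coordinate, and let a scan carry the next data coordinate to each request. Duplicates are removed by sorting and comparing neighbours. So each line takes $O(1)$ basic operations.

The answer to a request in $R_0$ is the weight of its single data point. Let $V_0$ be the table of these answers. The second group of instructions builds the table $V_i$ of answers to $R_i$.

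\begin{mdframed}
\begin{tabbing}
\phantom{5}~~~~\=for $i=1,\ldots,k$:\\
5\>\quad$P_i=\op{sscan}(\op{lookup}(S_i,V_{i-1}),\ parent,\ \cdot\,)$\\
6\>\quad$V_i={}$the last entry of each segment of $P_i$\\
7\>$Aggregated=\op{lookup}(S,V_k)$
\end{tabbing}
\end{mdframed}

Here $\op{lookup}$ attaches an answer to each request, using $e$ for void ones. It needs sorting and a scan which only copies weights. Line 5 is a segmented scan with one segment per parent request. These $k$ scans are the only multiplying ones.

Rounding for a block and then for its child has the same effect as rounding for the child directly. So $R_i$ consists of the distinct nonvoid roundings of the original queries for the blocks of level $i$, and
\begin{equation}\label{eq:requests}
|R_i|\leq(n/b_i)\min(b_i^m,n).
\end{equation}
Level $i$ makes at most $|R_i|b_i/b_{i-1}$ multiplications and uses lists of length $O(n+|R_i|b_i/b_{i-1})$.

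With $b_i=2^i$ and $m\geq2$, the bounds~\eqref{eq:requests} form two geometric series which meet at $b_i\approx n^{1/m}$. Their sum is $O(n^{2-1/m})$, as required in Theorem~\ref{thm:work}(a).

For constant $k$, let $\beta_i=\gamma(m^{-1}+\cdots+m^{-i})$. Then $\beta_0=0$ and
\begin{equation}\label{eq:beta}
\beta_{k-1}=1-\gamma,\qquad m\beta_i=\gamma+\beta_{i-1}\leq1\quad(1\leq i<k).
\end{equation}
Choose powers of two $b_i=\Theta(n^{\beta_i})$ for $i<k$. A level $i<k$ uses lists of length $O(nb_i^m/b_{i-1})=O(n^{1+\gamma})$, and level $k$ uses $O(n^2/b_{k-1})=O(n^{1+\gamma})$. This is the upper bound of Theorem~\ref{thm:scans} for the prescribed order.

\section{Improvement by choosing the order}

\subsection{The lexicographic order}

The lexicographic order saves one dimension. In dimension $m+1$, the first coordinate of a query $q$ selects a prefix of $D$, say of length $t$. Run the algorithm on the other $m$ coordinates. If $t=n$, this answers $q$.

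Otherwise, at each level $i\geq1$ consider the block $I$ containing position $t+1$, and those of its children which end before that position. Taken for $i=k,\ldots,1$, these children partition the prefix in order. The product for $q$ over the chosen children of $I$ is either $e$ or an entry of $P_i$, in the segment of the rounding of $(I,q)$. So $k$ lookups and $k-1$ multiplications answer $q$. For constant $k$ a map does these multiplications, and for $k=\log_2n$ they add $O(n\log n)$ to the total. This gives the upper bounds for the lexicographic order in Theorems~\ref{thm:work} and~\ref{thm:scans}.

\subsection{The order of a $k$-d tree}

Let $n=f^k$ and $b_i=f^i$. We order $D$ from the top down, as in a $k$-d tree~\cite{bentley75}. A block at depth $h$ is sorted by coordinate $(h\bmod m)+1$ and divided into $f$ equal children. This order does not depend on $Q$.

Say that $q$ \emph{cuts} a block $I$ in coordinate $j$ if $\min_{d\in I}d_j<q_j\leq\max_{d\in I}d_j$. A nonvoid rounding of $(I,q)$ is finite exactly in these coordinates. A query which cuts a block in coordinate $j$ also cuts its parent in $j$. If a block is divided along $j$, the query cuts at most one of its children in $j$.

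Fix a set $G$ of $c$ coordinates and a depth $h$, with blocks of size $b=n/f^h$. By the above, the number of these blocks which one query cuts in all coordinates of $G$ is at most
\[
f^{h-c\lfloor h/m\rfloor}\leq f^m(n/b)^{1-c/m}.
\]
So the number of distinct nonvoid rounded requests at this depth which are finite exactly on $G$ is at most
\begin{equation}\label{eq:kd}
n\cdot\min\bigl(b^{c-1},\ f^m(n/b)^{1-c/m}\bigr).
\end{equation}
For $c\in\{0,1,m\}$ this is at most $f^mn$. For $1<c<m$, the quantity $b^{c-1}$ increases with $b$ and $(n/b)^{1-c/m}$ decreases. They meet at $b=n^{(m-c)/(c(m-1))}$, where both are at most $n^{\eta_m}$.

For $f=2$, summing~\eqref{eq:kd} over all depths and sets $G$ gives $O(n^{1+\eta_m}+n\log n)$ multiplications. This is $O(n^{1+\eta_m})$ when $m\geq3$. For constant $k$, the order is built with $O(1)$ basic operations, and the list length is $O(n^{1+\eta_m+(m+1)/k})$. This proves both upper bounds in Theorem~\ref{thm:work}(c).

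\section{Lower bounds on the number of multiplications}

\subsection{The prescribed order}\label{sec:hard}

Let $B$ be a power of two and $n=B^m$. Let $\rev$ reverse the $\log_2B$ binary digits of a number in $\{0,\ldots,B-1\}$. The data list has $mn$ positions $(t,j)$, where $0\leq t<n$ and $1\leq j\leq m$, ordered lexicographically. The point at $(t,j)$ has $j$-th coordinate $\rev(t\bmod B)$, and its other coordinates are $0$. The queries are the $n$ points of $[B]^m$. Thus $q$ matches position $(t,j)$ iff $\rev(t\bmod B)<q_j$.

Divide the list into $n/B$ \emph{periods}, according to $\lfloor t/B\rfloor$. The trace of a query on any period determines the query. By Lemma~\ref{lem:traces}, at least $n^2/B-mn$ multiplications are needed. For $m\geq2$ this is $\Omega(n^{2-1/m})$, which completes Theorem~\ref{thm:work}(a).

\subsection{Fixed orders}\label{sec:fixed}

We use a theorem of Fishburn and Graham~\cite{FG}. For all $m$ and $s$ there is $N$ such that, for every linear order on $[N]^m$, there is a subgrid $S_1\times\cdots\times S_m$ with all $|S_j|=s$ on which the order is lexicographic, for some permutation of the axes and some direction of each axis.

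Fix any linear order on $\RR^{m+1}$ and any input in dimension $m$ with a prescribed order. Take a sufficiently large subgrid of $\RR^{m+1}$ as above. On its most significant axis, give the data points distinct values which realise the prescribed order, and give the queries a larger value. Map the original coordinates into the other axes by increasing functions. This changes none of the words $W_q$.

Consequently, each of our lower bounds for the prescribed order in dimension $m$ holds for every fixed order in dimension $m+1$. This completes Theorem~\ref{thm:work}(b). It also reduces the lower bounds of Theorems~\ref{thm:scans} and~\ref{thm:load} to the prescribed case.

\subsection{The free order}

Let $m\geq3$ and let $c$ attain the maximum defining $\eta_m$, so $2\leq c\leq m-1$. Fix $0<\delta<\eta_m$ and take $D$ and $\lambda=M^{c-m}$ from Lemma~\ref{lem:random}. For every set $G$ of $c$ coordinates and every $z\in[M]^G$, introduce the query equal to $z_j+1$ for $j\in G$ and to $M+1$ elsewhere. Both $D$ and $Q$ have size $\Theta(M^c)$.

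If $z$ is a join of the projection of $X\subseteq D$ on $G$, then $z$ can be recovered from the trace of its query on $X$ by taking maxima. Therefore
\begin{equation}\label{eq:jointrace}
\tr(X)\geq\jn_G(X)\qquad\text{whenever }|G|=c.
\end{equation}

A large set need not have many traces, as long chains show. We use a different condition. Let $\Delta=4mM^\delta$, and call $X\subseteq D$ \emph{thick} if every slab which meets $X$ contains at least $\Delta$ points of $X$.

\begin{lemma}\label{lem:thick}
Every thick set $X$ satisfies $\tr(X)=\Omega(M^{c\eta_m}\slb(X))$.
\end{lemma}
\begin{proof}
Assume $V=\slb(X)>0$. Call a slab meeting $X$ \emph{rich} if it contains at least $1/\lambda$ joins of $X$, and \emph{poor} otherwise. We claim that at least $V/2$ slabs are rich.

If not, some direction has at least $V/(2m)$ poor slabs. Let $X'$ consist of the points of $X$ in these slabs. They are disjoint, so
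\[
|X'|\geq\Delta V/(2m)=2M^\delta V.
\]
Every join of $X'$ is a join of $X$ and lies in one of these slabs. Hence $\jn(X')<V/\lambda$. Also $\slb(X')\leq V$, so~\eqref{eq:random} gives $|X'|<2M^\delta V$, a contradiction.

By Shearer's form of the Loomis--Whitney inequality~\cite{shearer}, every finite set $Z$ of $(m-1)$-tuples has a projection on some $c-1$ coordinates with at least $|Z|^{(c-1)/(m-1)}$ elements. Apply this to the joins in a rich slab $x_j=a$, with coordinate $j$ omitted. Projections of joins are joins of the projection. So for some $G\ni j$ with $|G|=c$, the projection of $X$ on $G$ has at least
\[
\lambda^{-(c-1)/(m-1)}=M^{c\eta_m}
\]
joins $z$ with $z_j=a$. A pair $(G,z)$ is counted by at most $c$ slabs. Thus $\sum_{|G|=c}\jn_G(X)\geq VM^{c\eta_m}/(2c)$, and~\eqref{eq:jointrace} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:extract}
For every linear order on $D$ there are disjoint intervals $I$ and thick sets $X_I\subseteq I$ with $\sum_I\slb(X_I)=\Omega(|D|/(\Delta\log M))$.
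\end{lemma}
\begin{proof}
Call a set \emph{thin} if it has no nonempty thick subset. Subsets of thin sets are thin. A thin set $Z$ can be emptied by repeatedly deleting the points of a slab which contains fewer than $\Delta$ remaining points. So $|Z|\leq\Delta\slb(Z)$. Unions of thick sets are thick.

Build a balanced binary tree of intervals over the ordered set $D$, and process it from the leaves up. Every node passes a thin set to its parent. A leaf passes its point. An inner node $I$ forms the union $U$ of the two sets it receives. It keeps the union $X_I$ of all thick subsets of $U$ and passes on $U\setminus X_I$, which is thin.

The set $X_I$ is thick, but it is also a union of two thin sets. Hence $|X_I|\leq2\Delta\slb(X_I)$. The set left over at the root has at most $\Delta mM$ points. This is at most $|D|/2$ for large $M$, because $c\geq2$ and $\delta<1$. All other points belong to some $X_I$, so the sum of $\slb(X_I)$ over the whole tree is at least $|D|/(4\Delta)$. One of the $O(\log M)$ levels of the tree gives the required intervals.
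\end{proof}

Whatever order the algorithm chooses, Lemmas~\ref{lem:traces}, \ref{lem:thick} and~\ref{lem:extract} show that it makes at least
\[
\Omega\bigl(M^{c(1+\eta_m)-\delta}/\log M\bigr)-2M^c
\]
multiplications. Since $n=\Theta(M^c)$ and $\delta$ can be arbitrarily small, Theorem~\ref{thm:work} is proved.

The bound has a consequence for commutative weights, too. Suppose an algorithm stores each point in one leaf of a binary tree, and obtains each partial answer at a node by combining partial answers at its children. It is then a generic algorithm for the order of the leaves. So it needs $\Omega(n^{1+\eta_m-\eps})$ operations, even if the tree is tailored to the queries and no partial answer is computed twice.

\section{Relation to parallel complexity}

Both lower bounds in this section use the input of Section~\ref{sec:hard} and the free monoid. There, if a product is a factor of $W_q$, then so is each of its constituents. Moreover, no nonempty constituent occurs in it twice, because the letters of $W_q$ are distinct.

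\subsection{The number of scans}

\begin{lemma}\label{lem:share}
A word of length at least $b\geq1$ is a factor of $W_q$ for $O(1+n/b^m)$ queries $q$.
\end{lemma}
\begin{proof}
We may assume $b\geq4m$. A factor determines which positions between its first and last letter are matched by $q$. These include all $(t,j)$ with $t$ in an aligned dyadic interval of some length $s\leq B$, where $s=\Omega(\min(b,B))$. On such an interval, $\rev(t\bmod B)$ runs through a whole residue class modulo $B/s$ in $\{0,\ldots,B-1\}$. This leaves at most $B/s$ possibilities for each $q_j$, and $(B/s)^m$ for $q$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:scans}]
Consider a program with list length $\ell$ and at most $K$ weights per tuple. We may assume it has exactly $k$ multiplying scans. As it runs, we mark pairs consisting of a query $q$ and a letter of $W_q$. We maintain a number $a$ with the following invariant: for every $q$, every word computed so far which is a factor of $W_q$ has at most $a$ letters unmarked for $q$.

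Initially $a=1$. Operations which only move or copy weights preserve the invariant. After a flat map it holds with $Ka$ in place of $a$.

For a multiplying scan choose a parameter $b\geq a$. The output of the scan is that of a left-to-right pass whose accumulator holds at most $K$ words. Divide its input into chunks of $\lceil b/a\rceil$ tuples. At the end of each complete chunk, take every word $u$ in the accumulator with $|u|\geq b$. For every $q$ such that $u$ is a factor of $W_q$, mark all letters of $u$ for $q$.

At the start of a chunk, each accumulator word which is a factor of $W_q$ is thus either shorter than $b$ or fully marked for $q$. A word computed in the chunk is a product of these words and the words read in the chunk. If it is a factor of $W_q$, it has at most
\[
Kb+K\lceil b/a\rceil a\leq3Kb
\]
letters unmarked for $q$. So after the scan the invariant holds with $3Kb$. There are at most $\ell a/b$ complete chunks. By Lemma~\ref{lem:share}, the number of new marks made during the scan is
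\begin{equation}\label{eq:marks}
\frac{\ell a}{b}\cdot K\cdot3Kb\cdot O(1+n/b^m)=O\bigl(\ell a(1+n/b^m)\bigr).
\end{equation}

Choose $b=n^{\beta_i}$ for the $i$-th multiplying scan when $i<k$, and $b=\theta n$ for the last one, where $\theta>0$ is a constant. Before scan $i$ we have $a=O(n^{\beta_{i-1}})$, so $b\geq a$ for large $n$. By~\eqref{eq:beta} and~\eqref{eq:marks}, each scan makes $O(\ell n^{1-\gamma})$ marks.

At the end $a=O(\theta n)$, with a constant independent of $\theta$. Fix $\theta$ so that $a\leq n/4$. Since $|W_q|=(n/B)\sum_jq_j$, the $n$ output words have total length at least $n^2/2$. So at least $n^2/4$ pairs have been marked, and $\ell=\Omega(n^{1+\gamma})$.
\end{proof}

\subsection{The load}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:load}]
The load $L$ is $\Omega(n/p)$, because the input must be stored. This settles $m=1$, so let $m\geq2$. In the spirit of Hong and Kung~\cite{HK}, we bound the progress one machine can make with the words it receives.

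A machine $\mu$ starts with or receives $O(L)$ words, which we call its \emph{pieces}. Let $y_\mu$ be the number of words it sends or outputs. Then $\sum_\mu y_\mu=O(pL)$.

The first point of a period is the origin, so it occurs in every $W_q$. For a period $I$ other than the last, say that a word \emph{spans} $I$ if it contains the first points of $I$ and of the next period. For each pair $(q,I)$ take an earliest sent or output word which is a factor of $W_q$ and spans $I$. Charge the pair to the machine which produced it. The word is a product of pieces of that machine, none of which spans $I$.

Fix $\mu$ and $I$. Let $x_{\mu,I}$ be the number of pieces of $\mu$ whose first or last letter belongs to $I$. A factor spanning $I$ determines its query, so at most $y_\mu$ pairs $(q,I)$ are charged to $\mu$.

For a second bound, take such a pair and a coordinate $j$. One piece in its product contains the position $(t,j)\in I$ with $\rev(t\bmod B)=q_j-1$. This piece does not span $I$, so it begins or ends in $I$. It also determines $q_j$, since $q_j-1$ is the largest $j$-th coordinate of its letters in $I$. Hence each $q_j$ takes at most $x_{\mu,I}$ values. The number of pairs $(q,I)$ charged to $\mu$ is therefore at most
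\[
\min(y_\mu,x_{\mu,I}^m)\leq x_{\mu,I}\,y_\mu^{1-1/m}.
\]
We have $\sum_Ix_{\mu,I}=O(L)$. Summing, and using concavity,
\[
n(n/B-1)\leq O(L)\sum_\mu y_\mu^{1-1/m}=O(pL^{2-1/m}).
\]
The left side is $\Omega(n^{2-1/m})$, so $L=\Omega(n/p^{m/(2m-1)})$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:load}]
Losing a constant factor, assume $p=u^{2m-1}$ for an integer $u$, and put $L=\lceil n/u^m\rceil$. Note that $L\geq n/p\geq p$. In this range, sorting and scanning $O(pL)$ tuples take $O(1)$ rounds with load $O(L)$~\cite{goodrich}.

Replace coordinates by their ranks in $D\cup Q$, putting queries first in ties. Divide each axis into $u$ strips of $O(n/u)$ ranks. Split the queries in each cell of the resulting grid into as few groups of size at most $L$ as possible. There are $O(u^m)$ groups, of which $O(u^{m-1})$ lie in any one strip. Broadcast the cells of the groups.

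A data point is \emph{undecided} for a group if it shares a strip with the group's cell. Every other point is dominated by all queries of the group or by none. Give each machine an interval of $O(n/p)$ data points. For each group, the machine keeps its undecided points and replaces each maximal run of the other points by the product of the dominated ones. Over all groups it creates $O((n/p)u^{m-1}+u^m)=O(L)$ items.

Each group now has an ordered list of $O(n/u+p)=O(u^{m-1}L)$ items. Divide it into $u^{m-1}$ consecutive parts of size $O(L)$. There are $O(p)$ parts in all. Send each, together with the queries of its group, to a machine which evaluates these queries on it, with $O(1)$ parts per machine. A sort and a segmented scan combine the $O(pL)$ partial answers.

For the lexicographic order in dimension $m+1$, insert each query into the data list at the end of the prefix it selects. Treat it as an undecided point of weight $e$ for its own group, and let it use only the items which precede it. The estimates are unchanged.
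\end{proof}

\section{Finite monoids}

In this section algorithms may inspect weights. Fix a finite monoid $A$. For a nonempty $\Sigma\subseteq A$, call a word \emph{complete} if its set of letters is exactly $\Sigma$.

\begin{lemma}\label{lem:tame}
Let $A$ be tame, and let each of $u,u'$ be a concatenation of $|A|$ complete words. Then for $x\in\Sigma^*$ the product $[uxu']$ does not change when the letters of $x$ are rearranged.
\end{lemma}
\begin{proof}
First let $z$ be a complete word whose product $f$ is idempotent, so $z\in L_f$. For every $a\in\Sigma$ write $z=p_a\,a\,s_a$. For $x=a_1\cdots a_r$ put $p=p_{a_1}\cdots p_{a_r}$ and $s=s_{a_1}\cdots s_{a_r}$. For every rearrangement $x'$ of $x$, the word $pzx'zs$ is a shuffle of $r+2$ copies of $z$. Tameness gives
\[
(f[p]f)(f[x']f)(f[s]f)=f.
\]
In the finite monoid $fAf$, whose unit is $f$, all three factors must be invertible. Hence $f[x']f$ is invertible in $fAf$ and does not depend on the rearrangement.

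Next let $z'$ be another complete word, with idempotent product $g$. By the previous paragraph, $gfg=g[z]g$ is invertible in $gAg$. So $g=gfh$ for some $h\in A$. It follows that $f[x]g=(f[xz']f)h$ is invariant under rearrangements of $x$.

Finally, two of the $|A|+1$ prefixes of $u$ which end at boundaries of its complete words have the same product. So $u=u_1yu_2$ with $y$ complete and $[u_1y]=[u_1]$. Some power $z$ of $y$ has an idempotent product $f$, and $[u]=[u_1]f[u_2]$. In the same way $[u']=[u'_1]g[u'_2]$. Now
\[
[uxu']=[u_1]\cdot f[u_2xu'_1]g\cdot[u'_2],
\]
and the middle factor is invariant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
A query and an interval of positions select a word over $A$. For any letter, we can find its first position, its last position and its number of occurrences in this word by aggregating with $\min$, $\max$ and $+$. These are commutative aggregations over dominated points in dimension $m+2$: append the coordinates $t$ and $-t$ to the point at position $t$. By the theorem of~\cite{ST} quoted in the introduction, a batch of $O(n)$ such questions takes $O(1)$ basic operations on lists of length $O(n\log^{m+1}n)$.

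We evaluate a selected word by recursion on the size of its set of letters $\Sigma$, which the counts reveal. The empty word has product $e$. From a nonempty word, cut off the shortest complete prefix $|A|$ times, and then the shortest complete suffix $|A|$ times. Stop early if the remainder is no longer complete. First and last positions locate these cuts.

Each part cut off consists of one letter and a word in which that letter does not occur. The latter is evaluated recursively. So is the remainder, if we stopped early. Otherwise Lemma~\ref{lem:tame} lets us replace the remainder by $\prod_{a\in\Sigma}a^{n_a}$, in any fixed order, where $n_a$ counts the occurrences of $a$ in it.

The depth and branching of the recursion depend only on $A$. Running it for all queries together takes $O(1)$ batches of $O(n)$ questions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b)]
There are an idempotent $f$, words $u,v\in L_f$ and a shuffle $s$ of $u$ and $v$ with $h=f[s]f\neq f$. Discard the isolated vertices of the graph and number the others. Represent a pair $(x,y)$ of vertices by the query
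\[
(x+\tfrac12,\ -x+\tfrac12,\ y+\tfrac12,\ -y+\tfrac12).
\]

Let $-\infty$ stand for a sufficiently small number. For every vertex $t$ we append a segment to the data list, following the word $fsf$. Each of the two outer letters becomes one point dominated by all queries. A letter of $s$ which comes from $u$ becomes the points $(x,-x,-\infty,-\infty)$, one for each neighbour $x$ of $t$. A letter which comes from $v$ becomes the points $(-\infty,-\infty,y,-y)$, one for each neighbour $y$ of $t$. The weight of a point is the letter it came from. The whole list has length $O(n)$.

Between the outer letters of the segment of $t$, the query $(x,y)$ selects $s$ if $t$ is a common neighbour of $x$ and $y$. Otherwise it selects $u$, $v$ or the empty word. The segment contributes $h$ in the first case and $f$ in the others. Since $fh=hf=h$, the answer is $f$ if there is no common neighbour, and $h$ if there is exactly one.

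Now keep each segment independently with probability $2^{-i}$, and try all $i=1,\ldots,\lceil\log_2n\rceil+2$. If a pair has a common neighbour, then for some $i$ exactly one such segment survives with probability $\Omega(1)$. Repeat everything $O(\log n)$ times, and report the pairs which ever receive an answer other than $f$. With high probability these are exactly the pairs with a common neighbour.
\end{proof}

\section{Summary and future research}

We have determined the exponent of generic aggregation over dominated points without commutativity, in every constant dimension $m\geq3$ and for each of the three ways of choosing the order. The lexicographic order is optimal among orders of the whole space. The order of a $k$-d tree has the optimal exponent among all orders, including those which depend on the queries. In every case the expansion is polynomial. Hence, for generic algorithms, commutativity is necessary for the near-linear bound of~\cite{ST}, however the order of the factors is settled.

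Several questions remain. We do not know whether the factor $n^\eps$ in Theorem~\ref{thm:work}(c) can be removed. For the free order we have not determined the optimal load, or the optimal list length for a given number of scans. The hardness in Theorem~\ref{thm:finite} starts in dimension $4$, and the classification of finite monoids in lower dimensions is open. Finally, our unconditional bounds concern generic algorithms only, and it would be interesting to know the true exponents for particular monoids which are not tame.

\begin{thebibliography}{99}

\bibitem{bentley75}
J.~L. Bentley. Multidimensional binary search trees used for associative searching. \emph{Commun. ACM} 18(9), 1975.

\bibitem{bentley80}
J.~L. Bentley. Multidimensional divide-and-conquer. \emph{Commun. ACM} 23(4), 1980.

\bibitem{blelloch}
G.~E. Blelloch. Scans as primitive parallel operations. \emph{IEEE Trans. Computers} 38(11), 1989.

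\bibitem{charikar}
M.~Charikar, E.~Lehman, D.~Liu, R.~Panigrahy, M.~Prabhakaran, A.~Sahai and A.~Shelat. The smallest grammar problem. \emph{IEEE Trans. Inform. Theory} 51(7), 2005.

\bibitem{chazelle}
B.~Chazelle. Lower bounds for off-line range searching. \emph{Discrete Comput. Geom.} 17, 1997.

\bibitem{shearer}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A} 43, 1986.

\bibitem{duraj}
L.~Duraj, K.~Kleiner, A.~Polak and V.~Vassilevska Williams. Equivalences between triangle and range query problems. \emph{SODA}, 2020. arXiv:1908.11819.

\bibitem{FG}
P.~C. Fishburn and R.~L. Graham. Lexicographic Ramsey numbers. \emph{J. Combin. Theory Ser. A} 62, 1993.

\bibitem{fox}
J.~Fox. A bipartite analogue of Dilworth's theorem. \emph{Order} 23, 2006.

\bibitem{goodrich}
M.~T. Goodrich. Communication-efficient parallel sorting. \emph{SIAM J. Comput.} 29(2), 1999.

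\bibitem{HK}
J.-W. Hong and H.~T. Kung. I/O complexity: the red-blue pebble game. \emph{STOC}, 1981.

\bibitem{kanth}
K.~V.~R. Kanth and A.~K. Singh. Optimal dynamic range searching in non-replicating index structures. \emph{ICDT}, 1999.

\bibitem{kulikov}
A.~S. Kulikov, I.~Mikhailin, A.~Mokhov and V.~Podolskii. Complexity of linear operators. \emph{ISAAC}, 2019. arXiv:1812.11772.

\bibitem{lau}
J.~Lau and A.~Ritossa. Algorithms and hardness for multidimensional range updates and queries. \emph{ITCS}, 2021. arXiv:2101.02003.

\bibitem{OY}
M.~H. Overmars and C.-K. Yap. New upper bounds in Klee's measure problem. \emph{SIAM J. Comput.} 20(6), 1991.

\bibitem{ST}
J.~Sroka and J.~Tyszkiewicz. Aggregating over dominated points by sorting, scanning, zip and flat maps. arXiv preprint, May 2023.

\bibitem{tao}
Y.~Tao. Massively parallel entity matching with linear classification in low dimensional space. \emph{ICDT}, 2018.

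\bibitem{TT}
P.~Tesson and D.~Th\'erien. Complete classifications for the communication complexity of regular languages. \emph{Theory Comput. Syst.} 38(2), 2005.

\end{thebibliography}
\end{document}
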